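# Matching the best restricted isometry preconditioner without computing it

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioning multiplies a compressed sensing system by a matrix chosen to help greedy search. Common designs aim at small mutual coherence or at a tight frame. We ask whether one can match the best of all preconditioners, as measured by the restricted isometry property, and obtain two opposite answers.

First, we give a deterministic thresholding algorithm that corrects its own preconditioner by rank-one factors. Suppose that some unknown preconditioner gives the $m\times n$ sampling matrix an isometry constant $\delta_{2K}\le\delta$, for a fixed $\delta<1/3$. Then the algorithm recovers any $N$ signals of sparsity $K$ from noiseless samples, to relative error $\epsilon$, in

$$O\big(m^2n\ln(2n/m)+Nmn\ln(n/\epsilon)\big)$$

arithmetic operations.

Second, under the planted clique conjecture, such a preconditioner cannot in general be computed efficiently from the matrix alone. Let $K=\lceil m^a\rceil$ with $1/2<a<1$. We exhibit a class of matrices whose restricted condition number can be reduced from a power of $m$ to $1+o(1)$. Yet no polynomial-time algorithm reduces it even by a fixed percentage, with probability $1-m^{-1/2}$, throughout the class. The exponent $1/2$ is sharp for this class.

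**Keywords:** Compressed sensing, Preconditioning, Restricted isometry property, Hard thresholding, Generalized orthogonal matching pursuit, Planted clique

## 1 Introduction

In compressed sensing (CS), a $K$-sparse vector $\mathbf x\in\mathbb R^n$ is to be found from the samples

$$\mathbf y=\Psi\mathbf x,\qquad \Psi\in\mathbb R^{m\times n},\quad m\le n. \tag{1}$$

Basis pursuit (BP) [1] does this by solving a linear program. Greedy methods, such as generalized orthogonal matching pursuit (gOMP) [2] and iterative hard thresholding [3], use much cheaper steps. This matters in applications like ghost imaging, where one set of patterns may serve for many images.

The quality of a matrix $\Phi$ for these methods is measured by the restricted isometry property (RIP) [4]. Let $\lambda_j^-$ and $\lambda_j^+$ be the minimum and maximum of $\|\Phi\mathbf v\|_2^2$ over $j$-sparse unit vectors. The isometry constant and the restricted condition number are

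$$\delta_j(\Phi)=\max\{1-\lambda_j^-,\ \lambda_j^+-1\},\qquad \kappa_j(\Phi)=\lambda_j^+/\lambda_j^-. \tag{2}$$

Multiplying (1) by a preconditioner $\mathbf P$ gives $\mathbf P\mathbf y=\mathbf P\Psi\mathbf x$, and can change these numbers drastically.

Preconditioners are usually designed to lower the mutual coherence $\mu$ or to produce a tight frame [5–8]. Tong et al. [9] combined gOMP with the whitening matrix $\Psi^T(\Psi\Psi^T)^{-1}$. For $S\ge2$ indices per iteration, they proved exact recovery when $\mu(\mathbf P\Psi)<1/(SK-S+1)$. By the Welch bound, a condition of this type forces $K=O(\sqrt m)$ once $n\ge2m$. It also leaves open how much better another preconditioner could have been.

Two earlier works come closest to that question.

- Cahill, Chen and Wang [10] studied matrices that share their null space with an RIP matrix. They analyzed BP for this class and asked whether an RIP matrix can be constructed from its null space.
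- Kelner et al. [11] treated matrices that become RIP after an unknown reweighting of the rows, that is, after a *diagonal* preconditioner. They recover a signal in nearly linear time without finding the weights.

This paper treats arbitrary preconditioners. It makes two contributions.

1. **Recovery (Theorem 1).** Algorithm 1 recovers all $K$-sparse signals from noiseless samples whenever some $\mathbf P_*$ satisfies $\delta_{2K}(\mathbf P_*\Psi)<1/3$. More generally, $\kappa_{2s}(\mathbf P_*\Psi)<2\sqrt{s/K}$ suffices for any $s\ge K$. For fixed $s/K$ and a fixed margin in this inequality, each signal takes $O(\ln(n/\epsilon))$ matrix–vector products. A further $O(m\ln(2n/m))$ products are shared by all signals that will ever arrive. As a corollary, under a stronger RIP assumption, gOMP with a corrected preconditioner fails on only $O(m\ln(2n/m))$ signals of any infinite sequence.

2. **Hardness (Theorem 2).** Assuming the planted clique conjecture, no polynomial-time method that sees only $\Psi$ can reliably find an RIP preconditioner of order $m^a$, for any fixed $1/2<a<1$. This holds even when deleting rows would give the RIP of nearly linear order.

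We know of no earlier amortized nearly linear bound for the class in the first result. The second result does not follow from the hardness of *certifying* the RIP [12, 13], because a preconditioner can be good without coming with a certificate.

Several ingredients are borrowed. For a known matrix, the constant $1/3$ is due to Garg and Khandekar [14], and our thresholding inequality is due to Liu and Barber [15]. Rank-one rescaling goes back to Shor [16]. The trace–determinant potential comes from the quasi-Newton analysis of Byrd and Nocedal [17]. Kunstner et al. [18] used failed steps to search for a diagonal preconditioner in smooth convex optimization.

Section 2 describes and analyzes the algorithm. Section 3 proves the hardness result. Section 4 compares the two theorems and lists their restrictions, and Section 5 concludes.

---

**Algorithm 1** Self-preconditioned thresholding

**Input:** $\Psi$ of full row rank, integers $1\le K\le s\le n/2$, margin $\gamma\in(0,1]$, accuracy $\epsilon\in(0,1)$, and a sequence of sample vectors.

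**Output:** an estimate $\mathbf z$ for each sample vector.

1. Set $q=1+\gamma$ and $\eta=\tfrac12\gamma^3\sqrt{K/s}$.
2. (Whitening) Compute a square $\mathbf P_0$ with $\mathbf P_0^T\mathbf P_0=(\Psi\Psi^T)^{-1}$. Set $\mathbf P\leftarrow\sqrt{n/m}\,\mathbf P_0$.
3. For each sample vector $\mathbf y$, keeping $\mathbf P$ from one to the next, set $\mathbf z\leftarrow\mathbf 0$. While $\|\mathbf P_0(\mathbf y-\Psi\mathbf z)\|_2>\epsilon\|\mathbf P_0\mathbf y\|_2/(2n)$, repeat:
   - (Identification) Set $\mathbf r=\mathbf y-\Psi\mathbf z$, $\ \mathbf z^+=H_s(\mathbf z+\Psi^T\mathbf P^T\mathbf P\mathbf r)$ and $\mathbf d=\mathbf z^+-\mathbf z$.
   - (Contraction) If $\|\mathbf P\Psi\mathbf d\|_2^2>\|\mathbf d\|_2^2/q$, set $\mathbf P\leftarrow\mathrm{Scale}(\mathbf P,\Psi\mathbf d,1/q)$.
   - (Expansion) Otherwise, if $\|\mathbf P(\mathbf y-\Psi\mathbf z^+)\|_2^2>(1-\eta)\|\mathbf P\mathbf r\|_2^2$, set $\mathbf P\leftarrow\mathrm{Scale}(\mathbf P,\mathbf r,q)$.
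   - (Acceptance) Otherwise, set $\mathbf z\leftarrow\mathbf z^+$.

   When the loop ends, output $\mathbf z$.

---

## 2 Method

### 2.1 Notations

From here on, $\|\cdot\|$ denotes the Euclidean or spectral norm, and $T=\operatorname{supp}(\mathbf x)$. The symbols $\mathbf x_I$ and $\Psi_I$ denote the entries and the columns indexed by $I$. The map $H_s$ keeps $s$ entries of largest magnitude, with ties broken arbitrarily. The symbol $\preceq$ denotes the positive semidefinite order.

We write $\mathbf W=\mathbf P^T\mathbf P$ and $\mathbf W_0=(\Psi\Psi^T)^{-1}$. The preconditioner of [9] has $\mathbf W=\mathbf W_0$, so up to scale it is our starting point. For invertible $\mathbf P$, $\mathbf u\ne\mathbf 0$ and $\alpha>0$, define

$$\mathrm{Scale}(\mathbf P,\mathbf u,\alpha)=\big(\mathbf I+(\sqrt\alpha-1)\mathbf p\mathbf p^T\big)\mathbf P,\qquad \mathbf p=\frac{\mathbf P\mathbf u}{\|\mathbf P\mathbf u\|}. \tag{3}$$

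This operation preserves invertibility and multiplies $\|\mathbf P\mathbf u\|^2$ by $\alpha$. It costs $O(m^2)$ operations.

### 2.2 The self-preconditioned algorithm

A thresholding step can go wrong in two ways. It may overshoot, because $\mathbf P\Psi$ stretches the sparse vector $\mathbf d$. It may also stall, because $\mathbf P\Psi$ shrinks the sparse error $\mathbf x-\mathbf z$.

In the second case the offending vector is unknown. However, a left preconditioner acts only on its image $\Psi(\mathbf x-\mathbf z)$, and this image is the known residual $\mathbf r$. Both failures therefore reveal a direction in which $\mathbf P$ should be corrected.

The analysis has two parts: (i) a bound on the number of such corrections and (ii) a bound on the number of accepted steps.

### 2.3 The number of corrections

Suppose that $\kappa_{2s}(\mathbf P_*\Psi)\le\kappa<\infty$, where $\mathbf P_*$ may be rectangular or singular. Rescale $\mathbf P_*$ so that $\lambda_{2s}^+(\mathbf P_*\Psi)=q^{-3}$, and put

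$$\mathbf W_*=\mathbf P_*^T\mathbf P_*+\gamma q^{-3}\mathbf W_0,\qquad \|\mathbf u\|_*^2=\mathbf u^T\mathbf W_*\mathbf u. \tag{4}$$

Since $\Psi^T\mathbf W_0\Psi$ is an orthogonal projector, every $2s$-sparse $\mathbf v$ satisfies

$$\frac{\|\mathbf v\|^2}{q^3\kappa}\le\|\Psi\mathbf v\|_*^2\le\frac{\|\mathbf v\|^2}{q^2}. \tag{5}$$

Applying this to the coordinate vectors gives

$$\operatorname{tr}(\mathbf W_0^{-1}\mathbf W_*)=\operatorname{tr}(\Psi^T\mathbf W_*\Psi)\le n. \tag{6}$$

Call a correction $\mathrm{Scale}(\mathbf P,\mathbf u,\alpha)$ *justified* in either of two cases:

- $\alpha=q$ and $\|\mathbf u\|_*^2\ge q\|\mathbf P\mathbf u\|^2$;
- $\alpha=1/q$ and $\|\mathbf u\|_*^2\le\|\mathbf P\mathbf u\|^2/q$.

**Lemma 1** *Starting from $\mathbf P=\sqrt{n/m}\,\mathbf P_0$, any sequence of justified corrections has length at most*

$$R=\frac{8m}{\gamma^2}\ln\frac{8n}{\gamma m}. \tag{7}$$

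*Throughout the sequence, $\mathbf W_0\preceq(64n/\gamma^2)\mathbf W$.*

*Proof* Let $\lambda_1,\dots,\lambda_m>0$ be the eigenvalues of $\mathbf W^{-1}\mathbf W_*$. Define

$$F=\operatorname{tr}(\mathbf W^{-1}\mathbf W_*)-\ln\det(\mathbf W^{-1}\mathbf W_*)=\sum_{i=1}^m(\lambda_i-\ln\lambda_i).$$

Each summand is at least $\max\{1,\lambda_i/2\}$, so $F\ge m$. Initially the trace is at most $m$ by (6), and $\lambda_i\ge\gamma m/(8n)$ by (4). The initial value is therefore at most

$$m+m\ln\frac{8n}{\gamma m}\le\frac{4n}{\gamma}, \tag{8}$$

where we used $\ln t\le t/e$.

A correction multiplies $\det\mathbf W$ by $\alpha$, and it replaces $\mathbf W^{-1}$ by

$$\mathbf W^{-1}+(\alpha^{-1}-1)\frac{\mathbf u\mathbf u^T}{\|\mathbf P\mathbf u\|^2}.$$

Hence it changes $F$ by

$$(\alpha^{-1}-1)\frac{\|\mathbf u\|_*^2}{\|\mathbf P\mathbf u\|^2}+\ln\alpha.$$

In the two justified cases, this change is at most

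$$\ln q-\gamma=-\int_0^\gamma\frac{t\,dt}{1+t}\qquad\text{and}\qquad\frac\gamma q-\ln q=-\int_0^\gamma\frac{t\,dt}{(1+t)^2},$$

respectively. Both quantities are at most $-\gamma^2/8$. Together with (8) and $F\ge m$, this proves (7).

Since $F$ never increases, we always have $\lambda_i\le2F\le8n/\gamma$. By (4), it follows that $\mathbf W_0\preceq(8/\gamma)\mathbf W_*\preceq(64n/\gamma^2)\mathbf W$. ∎

### 2.4 Sufficient condition based on the best preconditioner

**Theorem 1** *Let $\Psi\in\mathbb R^{m\times n}$ have full row rank, and let $K\le s\le n/2$. Suppose that some matrix $\mathbf P_*$, unknown to the algorithm, satisfies*

$$(1+\gamma)^6\,\kappa_{2s}(\mathbf P_*\Psi)\le2\sqrt{s/K}. \tag{9}$$

*Give Algorithm 1 the noiseless samples of any $N$ signals of sparsity at most $K$. Then each output $\mathbf z$ satisfies $\|\mathbf z-\mathbf x\|\le\epsilon\|\mathbf x\|$ for the corresponding signal $\mathbf x$. The algorithm makes at most $R$ corrections in total, and at most*

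$$\frac4{\gamma^3}\sqrt{\frac sK}\left(R+3N\ln\frac{4n}{\gamma\epsilon}\right) \tag{10}$$

*iterations in total. Each iteration takes $O(mn)$ arithmetic operations, and the initialization takes $O(m^2n)$.*

**Remark 1** For $s=K$, condition (9) holds whenever $\delta_{2K}(\mathbf P_*\Psi)\le\delta<1/3$, with $\gamma$ depending only on $\delta$. This gives the bound in the abstract. Any isometry constant below $1$ is allowed, provided it holds at a sufficiently large multiple of $K$.

**Remark 2** The bound does not involve the condition number of $\Psi$, and an adversary who watches the algorithm may choose the signals. For fixed $\gamma$, $s/K$ and sampling rate $m/n$, the term $R$ in (10) costs $O(m^2n)$ operations. This is the order already spent on whitening in [9].

The same corrections can serve gOMP itself.

**Corollary 1** *Let $\Psi$ have full row rank, let $1\le S\le K$, and put $j=\max\{9,S+1\}K\le n$. Suppose that $\delta_j(\mathbf P_*\Psi)\le1/10$ for some $\mathbf P_*$. Consider any sequence of noiseless samples of $K$-sparse signals. On each, run gOMP with the current preconditioner for at most $\max\{K,\lfloor8K/S\rfloor\}$ iterations. There is an explicit rule that corrects the preconditioner after failed runs only, such that all but $O(m\ln(2n/m))$ runs recover their signal exactly.*

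### 2.5 Proof of Theorem 1

We need one property of hard thresholding, and include its short proof. Put $\rho=\sqrt{K/s}$.

**Lemma 2** (Relative concavity [15]) *If $\mathbf x$ is $K$-sparse and $\mathbf z^+=H_s(\mathbf v)$, then*

$$2\langle\mathbf v-\mathbf z^+,\mathbf x-\mathbf z^+\rangle\le\rho\|\mathbf x-\mathbf z^+\|^2. \tag{11}$$

*Proof* Let $\Lambda$ be the set of $s$ retained indices. Put $\tau=\min_{i\in\Lambda}|v_i|$ and $l=|T\setminus\Lambda|$. The left side of (11) is at most $2\tau\sqrt l\,\|\mathbf x_{T\setminus\Lambda}\|$. Since $l\le K$, we have $|\Lambda\setminus T|\ge s-K+l\ge l/\rho^2$. Thus

$$\|\mathbf x-\mathbf z^+\|^2\ge\|\mathbf x_{T\setminus\Lambda}\|^2+\frac{\tau^2l}{\rho^2}\ge\frac{2\tau\sqrt l}{\rho}\|\mathbf x_{T\setminus\Lambda}\|.\qquad∎$$

We now prove the theorem, with $\kappa=\kappa_{2s}(\mathbf P_*\Psi)$.

*Step 1: one iteration.* Put

$$\mathbf e=\mathbf x-\mathbf z,\qquad\mathbf g=\Psi^T\mathbf W\mathbf r,\qquad f=\|\mathbf P\mathbf r\|^2,\qquad f^+=\|\mathbf P(\mathbf y-\Psi\mathbf z^+)\|^2.$$

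Both $\mathbf e$ and $\mathbf d$ are $2s$-sparse. Since $\mathbf r=\Psi\mathbf e$, we have $\langle\mathbf g,\mathbf e\rangle=f$. The vector $\mathbf z^+$ is at least as close to $\mathbf z+\mathbf g$ as $\mathbf z$ is, so

$$\Delta:=2\langle\mathbf g,\mathbf d\rangle-\|\mathbf d\|^2=\|\mathbf g\|^2-\|\mathbf g-\mathbf d\|^2\ge0.$$

With $\mathbf v=\mathbf z+\mathbf g$, Lemma 2 reads $2\langle\mathbf g-\mathbf d,\mathbf e-\mathbf d\rangle\le\rho\|\mathbf e-\mathbf d\|^2$. Expanding gives

$$2f\le\Delta+\|\mathbf e\|^2-(1-\rho)\|\mathbf e-\mathbf d\|^2. \tag{12}$$

If the iteration is not a contraction, then $\|\mathbf P\Psi\mathbf d\|^2\le\|\mathbf d\|^2/q$, and hence

$$f-f^+=2\langle\mathbf g,\mathbf d\rangle-\|\mathbf P\Psi\mathbf d\|^2\ge\Delta+\frac\gamma q\|\mathbf d\|^2. \tag{13}$$

In that case $\Delta\le f$, so (12) also yields

$$f\le\|\mathbf e\|^2. \tag{14}$$

*Step 2: every correction is justified.* At a contraction, (5) gives

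$$\|\Psi\mathbf d\|_*^2\le q^{-2}\|\mathbf d\|^2<q^{-1}\|\mathbf P\Psi\mathbf d\|^2,$$

as required.

At an expansion, (13) holds and $f-f^+<\eta f$. We use (12) and the inequality $2\|\mathbf d\|\|\mathbf e\|\le\gamma\rho\|\mathbf e\|^2+\|\mathbf d\|^2/(\gamma\rho)$ to obtain

$$
\begin{aligned}
2f&\le\Delta+\rho\|\mathbf e\|^2+2\|\mathbf d\|\|\mathbf e\|\\
&\le q\rho\|\mathbf e\|^2+\frac{q}{\gamma^2\rho}\Big(\Delta+\frac\gamma q\|\mathbf d\|^2\Big)\\
&\le q\rho\|\mathbf e\|^2+\frac{q\gamma}2f.
\end{aligned}
$$

Since $q\le2$, we have $2-q\gamma/2\ge2-2\gamma/q=2/q$. Therefore $\|\mathbf e\|^2\ge2f/(q^2\rho)$. Now (5) and (9) give

$$\|\mathbf r\|_*^2\ge\frac{2f}{q^5\kappa\rho}\ge qf.$$

So the expansion is justified too. The matrix $\mathbf W_*$ does not depend on the signal, and Lemma 1 therefore applies to the entire run.

*Step 3: accuracy.* Inequality (6) implies $\mathbf W_*\preceq n\mathbf W_0$, and (9) implies $q^3\kappa\le2n$. With (5), these give

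$$\|\mathbf P_0\Psi\mathbf v\|\le\|\mathbf v\|\le2n\|\mathbf P_0\Psi\mathbf v\|\qquad\text{for all $2s$-sparse }\mathbf v. \tag{15}$$

When the loop ends, $\|\mathbf e\|\le2n\|\mathbf P_0(\mathbf y-\Psi\mathbf z)\|\le\epsilon\|\mathbf P_0\mathbf y\|\le\epsilon\|\mathbf x\|$.

*Step 4: the number of iterations.* Fix a signal $\mathbf x\neq\mathbf 0$. While its loop runs, Lemma 1 and (15) give

$$f\ge\frac{\gamma^2}{64n}\|\mathbf P_0\mathbf r\|^2>\frac{\gamma^2\epsilon^2}{(4n)^5}\|\mathbf x\|^2. \tag{16}$$

At the first iteration that is not a contraction, we still have $\mathbf z=\mathbf 0$. Hence $f\le\|\mathbf x\|^2$ by (14). From then on, an acceptance multiplies $f$ by at most $1-\eta$, an expansion multiplies it by $q$, and a contraction does not increase it.

Suppose that this signal causes $E$ expansions. At the start of its $A$-th acceptance,

$$f\le e^{-\eta(A-1)+\gamma E}\|\mathbf x\|^2.$$

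Comparing with (16), we get

$$A\le1+\frac1\eta\Big(\gamma E+5\ln\frac{4n}{\gamma\epsilon}\Big).$$

In particular, the loop ends. Summing over the signals and adding the at most $R$ corrections bounds the number of iterations by

$$\frac1\eta\Big(2R+6N\ln\frac{4n}{\gamma\epsilon}\Big),$$

which is (10).

An iteration uses a bounded number of matrix–vector products, one selection, and at most one update (3). The matrix $\mathbf P_0$ is obtained from a Cholesky factorization of $\Psi\Psi^T$. This gives the stated costs. ∎

### 2.6 Proof of Corollary 1

We use the noiseless case of a theorem of Wang, Kwon, Li and Shim.

**Lemma 3** ([19]) *If $\delta_{\max\{9,S+1\}K}(\Phi)\le1/8$ and $\mathbf x$ is $K$-sparse, then gOMP applied to $\Phi\mathbf x$ reaches zero residual within $\max\{K,\lfloor8K/S\rfloor\}$ iterations.*

Take $s=K$, $\gamma=1/100$ and $\kappa=11/9$, and initialize $\mathbf P$ as in Algorithm 1. Define $\mathbf W_*$ with order $j$ in place of $2s$. Then (5) holds for $j$-sparse vectors, and $q^6\kappa\le2$, so Section 2.5 applies unchanged.

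Let $\Lambda$ be the set selected by a gOMP run, and let $I=T\cup\Lambda$. Then $|I|\le j$, so $\Psi_I$ is injective. A zero residual therefore means exact recovery.

After a failed run, iterate the loop of Algorithm 1 without its stopping test until $\mathbf y$ lies in the span of $\Psi_{\operatorname{supp}(\mathbf z)}$. By Section 2.5, the error eventually falls below $\min_{i\in T}|x_i|$, so this happens after finitely many steps. Least squares then gives $\mathbf x$, and hence $I$.

Let $\mathbf P'$ be the preconditioner of the failed run. If the loop made a correction, nothing more is needed. Otherwise the current preconditioner is still $\mathbf P'$, and we consider the eigenvalues of the Gram matrix of $\mathbf P'\Psi_I$.

If they all lay in $[1/(q^4\kappa),\,1/q]$, their ratio would be at most $q^3\kappa<9/7$. A multiple of $\mathbf P'\Psi_I$ would then have all isometry constants at most $1/8$. But the failed run is also a valid gOMP run on this submatrix, which contradicts Lemma 3. (If $|I|<j$, first append orthonormal columns in new coordinates.)

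So some eigenvector $\mathbf v$ has its eigenvalue outside the interval. Apply $\mathrm{Scale}$ along $\Psi_I\mathbf v$, with $\alpha=1/q$ if the eigenvalue is too large and $\alpha=q$ if it is too small. By (5), this correction is justified. Every failure thus causes at least one justified correction, and Lemma 1 allows at most $R$ of them. ∎

## 3 Preconditioning from the matrix alone

### 3.1 The square-root threshold

Algorithm 1 chooses its preconditioner with the help of the samples. We now consider methods that see only $\Psi$, as those in [5, 7–9] do. We also allow them to rescale the columns.

Our assumption is the search form of a standard conjecture; see [20] for the problem.

**Planted clique conjecture** *Fix $0<b<1/2$. Take a uniformly random graph on $\nu$ vertices, and add all edges within a uniformly random set of $\lceil\nu^b\rceil$ vertices. No randomized polynomial-time algorithm finds this set with probability tending to $1$.*

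Fix constants $1/2<a<1$ and $0<c<a-1/2$. Put $K=\lceil m^a\rceil$ and $\omega=\lceil1/c\rceil$. Call an $m\times n$ matrix $\Psi$ *improvable* if the following three conditions hold:

- Its entries are $\pm m^{-1/2}$, and $m\le n\le m^{\omega+3}$.
- $\kappa_K(\Psi)\ge m^c$.
- Some $\mathbf P_*$, which deletes rows and multiplies by a scalar, satisfies

$$\delta_j(\mathbf P_*\Psi)\le\sqrt{j/m}\,\ln^3n\qquad\text{for all }j<m/\ln^6n. \tag{17}$$

For such a matrix, $\kappa_K(\mathbf P_*\Psi)=1+o(1)$ as $m\to\infty$.

**Theorem 2** *Fix $\xi\in(0,1)$ and assume the planted clique conjecture. No randomized polynomial-time algorithm has the following property: for all large $m$ and every improvable $\Psi$, with probability at least $1-m^{-1/2}$ it returns a matrix $\mathbf P$ and a diagonal matrix $\mathbf D$ such that*

$$\kappa_K(\mathbf P\Psi\mathbf D)\le(1-\xi)\,\kappa_K(\Psi). \tag{18}$$

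**Remark 3** The exponent $1/2$ cannot be lowered for matrices satisfying (17). Consider the semidefinite program

$$\mathbf W\succeq0,\qquad\big|(\Psi^T\mathbf W\Psi-\mathbf I)_{il}\big|\le2m^{-1/2}\ln^3n\quad\text{for all }i,l.$$

By (17) with $j=2$, it is feasible with room to spare. Gershgorin's theorem shows that any solution has $\delta_j(\mathbf W^{1/2}\Psi)\le2jm^{-1/2}\ln^3n$. This tends to zero for $j=m^{a'}$ with $a'<1/2$. On this class, coherence minimization therefore attains the best exponent available to efficient methods, assuming the conjecture.

### 3.2 Setup of the hard matrices

The construction starts from a sign matrix $\mathbf A\in\{\pm1\}^{m\times p}$ with $p\le m$. Its entries equal $+1$ on a block $C\times C'$ and are independent uniform signs elsewhere. Write $k=|C|$, and assume that

$$|C'|\ge m^c,\qquad k\le\sqrt m,\qquad\theta:=Kk/m\ge m^c. \tag{19}$$

First we amplify the block. Let $\mathbf B$ have one column for each $\omega$-subset $J$ of $\{1,\dots,p\}$, with entries

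$$B_{iJ}=\prod_{l\in J}A_{il}.$$

For large $m$, at least $(m^c/\omega)^\omega\ge K$ of these subsets lie in $C'$. So there is a set $U$ of $K$ columns of $\mathbf B$ that equal $+1$ on all rows of $C$.

Next we modulate the rows. This will reduce an arbitrary preconditioner to a diagonal one. Let $M=m^3$, and let $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_M\in\{\pm1\}^m$ be independent and uniform. With $\Sigma_t=\operatorname{diag}(\boldsymbol\sigma_t)$, define

$$\Psi=m^{-1/2}\,[\,\Sigma_1\mathbf B\ \ \Sigma_2\mathbf B\ \cdots\ \Sigma_M\mathbf B\,]. \tag{20}$$

This matrix has between $m^3$ and $m^{\omega+3}$ columns. It is computed from $\mathbf A$ in polynomial time.

### 3.3 Proof of Theorem 2

We begin with three lemmas. The first is a known result, and the other two concern the matrix (20).

**Lemma 4** ([21, Theorem 12.31]) *There is an absolute constant $C_0$ with the following property. Let an $m'\times n$ matrix $\mathbf G$ be obtained by evaluating $n$ orthonormal functions, each bounded by $1$, at $m'$ independent samples from their underlying probability measure. If $0<\delta<1$ and $m'\ge C_0\delta^{-2}j\ln^4n$, then $\delta_j(\mathbf G/\sqrt{m'})\le\delta$ with probability at least $1-n^{-\ln^3n}$.*

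**Lemma 5** *For large $m$, with probability at least $1-1/m$, the matrix (20) is improvable and satisfies*

$$\kappa_K(\Psi)\le(1+o(1))\theta,\qquad\Big\|\frac1M\sum_{t=1}^M\boldsymbol\sigma_t\boldsymbol\sigma_t^T-\mathbf I\Big\|\le m^{-1/4}. \tag{21}$$

*Proof* By Hoeffding's inequality, all off-diagonal entries of the average in (21) have magnitude at most $m^{-5/4}$, except with probability $2m^2e^{-\sqrt m/2}$. The diagonal entries equal $1$. This proves the second bound.

For $i\notin C$, row $i$ is determined by the $M+p$ independent uniform signs $\sigma_t(i)$ and $A_{il}$. The entries of this row of $\sqrt m\,\Psi$ are distinct multilinear monomials in those signs, so they form an orthonormal system bounded by $1$. Different rows are independent.

Let $\mathbf P_*$ delete the rows in $C$ and multiply by $\sqrt{m/(m-k)}$. Lemma 4 and a union bound over $j$ give (17), except with probability $mn^{-\ln^3n}$.

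Now let $\mathbf v$ be a $K$-sparse unit vector. By (17), the rows outside $C$ contribute $1+o(1)$ to $\|\Psi\mathbf v\|^2$. Each row in $C$ contributes at most $K/m$. Since $\theta\to\infty$, this gives $\kappa_K(\Psi)\le(1+o(1))\theta$.

Conversely, the normalized indicator of $U$ in the first block has $\|\Psi\mathbf v\|^2\ge\theta$, whereas a coordinate vector has $\|\Psi\mathbf v\|^2=1$. Hence $\kappa_K(\Psi)\ge\theta\ge m^c$. ∎

We next turn any preconditioner into a probability vector on the rows. Let $w_i=(\mathbf P^T\mathbf P)_{ii}$ and $h=\lceil K/\ln m\rceil$. Let $\tau$ be the $h$-th largest of the $w_i$, and define

$$\pi_i=\frac{\min\{w_i,\tau\}}{\sum_l\min\{w_l,\tau\}}. \tag{22}$$

If $\tau=0$, take $\pi$ to be uniform. In either case, $\pi_i\le1/h$ for all $i$. Below, $w(I)$ and $\pi(I)$ denote sums over $I$.

**Lemma 6** *Suppose that (18) and (21) hold. Then, for large $m$,*

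$$\pi(C)\le(1-\xi/2)\,k/m. \tag{23}$$

*Proof* Let $\lambda^\pm=\lambda_K^\pm(\mathbf P\Psi\mathbf D)$. By (18), $\lambda^->0$, so the diagonal entries $d_{tJ}$ of $\mathbf D$ are nonzero. For every $\mathbf v$ supported on $U$ and every block $t$,

$$\lambda^-\sum_J\frac{v_J^2}{d_{tJ}^2}\le\frac1m\|\mathbf P\Sigma_t\mathbf B\mathbf v\|^2\le\lambda^+\sum_J\frac{v_J^2}{d_{tJ}^2}. \tag{24}$$

For any $\mathbf u\in\mathbb R^m$, we have

$$\|\mathbf P\Sigma_t\mathbf u\|^2=\boldsymbol\sigma_t^T\operatorname{diag}(\mathbf u)\,\mathbf W\operatorname{diag}(\mathbf u)\,\boldsymbol\sigma_t.$$

The matrix between the two sign vectors is positive semidefinite, with trace $\sum_iw_iu_i^2$. By (21), the average over $t$ equals this trace up to a factor $1\pm m^{-1/4}$.

Put $\beta_J=M^{-1}\sum_td_{tJ}^{-2}>0$. Averaging (24) over $t$ gives

$$(1-o(1))\lambda^-\sum_J\beta_Jv_J^2\le\frac1m\sum_iw_i(\mathbf B\mathbf v)_i^2\le(1+o(1))\lambda^+\sum_J\beta_Jv_J^2. \tag{25}$$

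Let $U'\subset U$ consist of $K-h$ columns with the smallest $\beta_J$. Apply the upper bound in (25) to the indicator of $U'$, and keep only the rows in $C$. This yields

$$\frac{(K-h)^2}m\,w(C)\le(1+o(1))\lambda^+\beta(U'). \tag{26}$$

Let $H$ index $h$ largest weights $w_i$. Consider the subspace

$$V=\{\mathbf v\in\mathbb R^U:(\mathbf B_U\mathbf v)_i=0\text{ for all }i\in H\},$$

and let $\Pi$ be the orthogonal projector onto it. The diagonal entries of $\Pi$ lie in $[0,1]$ and sum to $\dim V\ge K-h$. Therefore $\sum_J\beta_J\Pi_{JJ}\ge\beta(U')$.

Sum the lower bound in (25) over an orthonormal basis of $V$. The rows in $H$ contribute nothing, and every row of $\mathbf B_U$ has squared norm $K$. Thus

$$(1-o(1))\lambda^-\beta(U')\le\frac Km\,w(H^c). \tag{27}$$

In particular $w(H^c)>0$, so $\tau>0$. The denominator in (22) is at least $w(H^c)$. Dividing (26) by (27) and using $h=o(K)$, we obtain

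$$\pi(C)\le\frac{w(C)}{w(H^c)}\le(1+o(1))\frac{\lambda^+}{K\lambda^-}\le(1-\xi+o(1))\frac\theta K.$$

Since $\theta/K=k/m$, this proves (23). ∎

We can now prove Theorem 2. Suppose that an algorithm $\mathcal A$ has the stated property. Choose $b$ with $1-a+c<b<1/2$, and take a planted clique instance with this exponent. We will find the clique.

*Step 1: splitting the graph.* Put $m=\lfloor\nu/2\rfloor$, and call the first $m$ vertices *rows*. From the other vertices, form

$$L=\lceil(m/h)\ln^2m\rceil$$

disjoint groups, each of size $p=\lfloor m/L\rfloor=m^{a-o(1)}$. Let $C$ be the set of rows that lie in the clique.

A group contains $m^{a+b-1-o(1)}$ clique vertices in expectation, and $a+b-1>c$. By the Chernoff bound for hypergeometric variables, with probability $1-o(1)$ we have $k=|C|=\Theta(m^b)$, and every group contains at least $m^c$ clique vertices. Condition on any clique location with these properties.

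For each group, record its edges to the rows as $+1$ and its non-edges as $-1$. The resulting $L$ sign matrices are independent. Each has the form assumed in Section 3.2 and satisfies (19).

*Step 2: one vote from each group.* For group $\ell$, build the matrix (20) with fresh signs. Permute its rows uniformly at random, run $\mathcal A$, compute (22), and undo the permutation. Call the result $\pi^\ell$, taking it to be uniform if the output of $\mathcal A$ is malformed. The vectors $\pi^1,\dots,\pi^L$ are independent.

By Lemmas 5 and 6, inequality (23) holds except with probability $2m^{-1/2}$. In all cases $\pi^\ell(C)\le k/h$. Since $h/\sqrt m\to\infty$,

$$\mathbb E\,\pi^\ell(C)\le\Big(1-\frac\xi2\Big)\frac km+\frac{2k}{h\sqrt m}\le\Big(1-\frac\xi3\Big)\frac km.$$

The law of the matrix (20) is invariant under row permutations that preserve $C$. Because the rows were relabelled at random, the law of $\pi^\ell$ is invariant too. Hence $\mathbb E\pi_i^\ell$ is constant on $C$ and constant on its complement, which gives

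$$\mathbb E\pi_i^\ell\le\frac{1-\xi/3}m\quad(i\in C),\qquad\mathbb E\pi_i^\ell\ge\frac1m\quad(i\notin C). \tag{28}$$

*Step 3: counting the votes.* The score $Z_i=h\sum_\ell\pi_i^\ell$ is a sum of independent variables in $[0,1]$, and $Lh/m\ge\ln^2m$. By (28), the Chernoff bound and a union bound over $i$,

$$C=\{i:Z_i<(1-\xi/6)Lh/m\}$$

with probability at least $1-me^{-\Omega(\xi^2\ln^2m)}$.

Finally, the probability that some vertex outside the planted set is adjacent to all of $C$ is at most $\nu2^{-k}=o(1)$. So $C$ together with its common neighbors is the planted set, with probability $1-o(1)$. The whole procedure takes polynomial time, which contradicts the conjecture. ∎

## 4 Results and discussion

**Both theorems apply to the same matrices.** By (17), the matrices (20) satisfy the hypothesis of Theorem 1 with $s=K$. After an overhead shared by all signals, Algorithm 1 therefore needs only $O(\ln(n/\epsilon))$ iterations per signal on them.

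Compare this with hard thresholding at level $K$, using a fixed matrix $\Phi=\mathbf P\Psi\mathbf D$ and a fixed step size $\zeta$. Near a signal with $|T|=K$, each step multiplies the error by $\mathbf I-\zeta\Phi_T^T\Phi_T$. For some $T$, this matrix has norm at least $(\kappa_K(\Phi)-1)/(\kappa_K(\Phi)+1)$. Under the conjecture, no efficient choice of $\mathbf P$ and $\mathbf D$ can thus reliably guarantee a local rate better than $1-O(m^{-c})$.

**Coherence and tightness do not reveal the defect.** The matrices (20) have unit columns. By (17) and $k\le\sqrt m$, their coherence is $O(m^{-1/2}\ln^3m)$, which is within logarithmic factors of the Welch bound. The entrywise estimate in the proof of Lemma 5 also gives

$$\|(m/n)\Psi\Psi^T-\mathbf I\|\le m^{-1/4}.$$

They are therefore nearly ideal by the criteria of [8, 9]. Yet deleting at most $\sqrt m$ rows lowers $\kappa_K$ from at least $m^c$ to $1+o(1)$. These statements hold with high probability and need no conjecture.

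**An imaging model.** Let $\Psi=\mathbf Q(\mathbf G+\mathbf E)$. Here $\mathbf G$ is Gaussian, $\mathbf E$ is any fixed background matrix of rank at most $m/2$, and $\mathbf Q$ is any invertible mixing of the detector readings. Only $\Psi$ is known.

Undoing $\mathbf Q$ and projecting away the range of $\mathbf E$ leaves a Gaussian matrix with at least $m/2$ rows. Hence Theorem 1 applies with high probability once $m$ exceeds a constant multiple of $K\ln(en/K)$ [21]. This holds whatever the size of $\mathbf E$ and the conditioning of $\mathbf Q$.

**Restrictions.** Theorem 1 assumes exactly sparse signals, noiseless samples and exact arithmetic. Its nearly linear cost is amortized, so a single signal may bear the whole overhead. In the diagonal case, the method of [11] needs no amortization and tolerates noise.

Theorem 2 is conditional, and it concerns algorithms with failure probability at most $m^{-1/2}$. It shows that preconditioning is hard, not that decoding is hard: both BP and Algorithm 1 succeed on its matrices. We report no numerical or optical experiments.

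## 5 Conclusion

A greedy method can obtain the RIP guarantee of the best left preconditioner without knowing that preconditioner. In the noiseless setting, and with a fixed margin in (9), whitening followed by $O(m\ln(2n/m))$ rank-one corrections suffices for an unlimited sequence of signals. Under the planted clique conjecture, no efficient design from the matrix alone can reliably deliver the RIP at order $m^a$ with $a>1/2$, even when it is attainable at nearly linear order. Whether the amortized bound extends to noisy samples remains open.
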